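# Reaching the Spectral Radius with $\varepsilon^{-3/4}\log n$ Matrix-Vector Products: Limits of Eigenvalue Iterations in the Frank-Wolfe Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng (2017) proved that Frank-Wolfe keeps its sublinear rate when power iteration solves the linear subproblem, for general and for positive semidefinite matrices. That dissertation leaves the symmetric case open and mentions normality as another possible constraint. Both cases call for a unit vector whose Rayleigh quotient has large modulus. This paper determines the cost, in high dimension, of making that modulus nearly as large as the spectral radius $\rho$.

For symmetric matrices, the open question has a negative answer. With the default step size, the proposed algorithm can fail to converge, whatever the number of power iterations.

For an arbitrary $n\times n$ matrix $A$, a new algorithm finds a unit vector $v$ with $|v^*Av|\ge(1-\varepsilon)\rho(A)$, with high probability, from $O(\varepsilon^{-3/4}\log n)$ products with $A$ and $A^*$. It needs no spectral gap and no bound on eigenvector conditioning.

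This count is optimal up to a constant among all adaptive randomized algorithms, provided that $\varepsilon$ is small and $n\ge\varepsilon^{-8}$. The lower bound holds even for real matrices whose spectral and numerical radii coincide. On that class, the optimal exponent is therefore $3/4$, strictly between those of Lanczos iteration and power iteration.

## 1 Introduction

Each Frank-Wolfe epoch minimizes $\langle Q,A\rangle=\operatorname{Re}\operatorname{tr}(Q^*A)$ over the feasible set, where $A$ is the current gradient. For the symmetric trace norm ball of radius $\theta$, Algorithm 16 of Zheng (2017) draws a uniform unit vector $b$ and returns

$$Q=-\theta\operatorname{sgn}(v^*Av)\,vv^*,\qquad v=A^Kb/\|A^Kb\|. \tag{1}$$

Here $\langle Q,A\rangle=-\theta|v^*Av|$. The aim is to bring $|v^*Av|$ close to the largest modulus of an eigenvalue:

$$|v^*Av|\ge(1-\varepsilon)\rho(A),\qquad\|v\|=1. \tag{2}$$

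If normality replaces symmetry, Frank-Wolfe works on

$$\mathcal D=\operatorname{conv}\{W\in\mathbb C^{n\times n}\text{ normal}:\|W\|_{\rm tr}\le\theta\}=\operatorname{conv}\{\theta e^{i\varphi}vv^*:\|v\|=1,\ \varphi\in\mathbb R\}.$$

The formula for $Q$ still applies, with $\operatorname{sgn}z=z/|z|$, but the gradient can now be any square matrix. The optimal value of the subproblem is $-\theta w(A)$, where $w(A)=\max_{\|v\|=1}|v^*Av|$ is the numerical radius.

An eigenvector solves this subproblem exactly when $w(A)=\rho(A)$. Such matrices are called *spectraloid*. They form the largest class on which the idea behind (1) can succeed, and on them (2) is the subproblem itself. For every matrix, a vector satisfying (2) exists. The question is how many products it takes to find one.

### 1.1 State of the art

For positive semidefinite matrices, Kuczyński and Woźniakowski (1992) showed that power iteration achieves (2) with $O(\varepsilon^{-1}\log n)$ products, and Lanczos iteration with $O(\varepsilon^{-1/2}\log n)$. Simchowitz et al. (2018) proved the latter optimal in high dimension. The Frank-Wolfe rates of Zheng (2017) and Zheng et al. (2018) rest on the first of these bounds.

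For arbitrary matrices, the best previous bound I know is $O(\varepsilon^{-1}\log n)$. One way to obtain it combines Arnoldi iteration with Berger's power inequality (see Pearcy 1966). Another runs Lanczos iteration on $e^{i\varphi}A+e^{-i\varphi}A^*$ for about $\varepsilon^{-1/2}$ angles, a sweep that goes back to Johnson (1978) and is analyzed by Mitchell (2020).

The closest upper bounds are those of Chen and Urschel (2024). They showed that $m$ Arnoldi steps approximate the numerical range of a normal matrix to relative error $O(\log n/m)$, and that error $\Omega(1/m)$ can occur. Their nonnormal estimates depend on the eigenvector basis. The present setting differs in two ways: it uses $A^*$ as well as $A$, and it asks only for the modulus in (2). It also differs from locating a dominant eigenvalue (Amsel et al. 2026, Problem 3.9).

The closest lower bounds reduce adaptive algorithms to block Krylov methods and then bound the degree of a polynomial (Chewi et al. 2024, Bakshi and Narayanan 2023, Dereziński et al. 2026). Degree alone cannot give the present result, since the angle sweep only uses degree $O(\varepsilon^{-1/2}\log n)$. I keep the rotation argument of those works and count individual products through a determinant. Simchowitz et al. (2018) also went beyond degree, for the task of recovering several eigenvectors. Chen et al. (2026) is another recent study of matrix-vector complexity, which I have not compared in detail.

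### 1.2 Contributions

- **Symmetric case.** Frank-Wolfe with (1) and the default step size need not converge, even under the dissertation's assumption that eigenvalue ties form a null set (Theorem 3.1).
- **Upper bound.** Problem (2) is solvable for every square matrix with $O(\varepsilon^{-3/4}\log n)$ products (Theorem 4.2).
- **Lower bound.** For small $\varepsilon$ and $n\ge\varepsilon^{-8}$, every algorithm needs $\Omega(\varepsilon^{-3/4}\log n)$ products, even on spectraloid matrices. The same is true of merely estimating their spectral radius (Theorem 5.1).

The last two are the main results. Section 6 translates them into a cost per Frank-Wolfe epoch.

## 2 Background

This section fixes the model and states the random matrix result used later.

An algorithm accesses $A$ through products $Ax$ and $A^*x$, with $x$ chosen adaptively and possibly at random. Arithmetic is exact, and only products are counted. In a star network, each product costs one broadcast and one aggregation of a vector. Throughout, $n\ge2$, the unmarked matrix norm is the spectral norm, and $\ln_+x=\max(\ln x,0)$. The Chebyshev polynomial of degree $k$ is $T_k$.

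For a subspace $V$, let $w_V(A)$ be the maximum of $|u^*Au|$ over unit vectors $u\in V$. Define the two-sided Krylov space

$$\mathcal K_m(v)=\operatorname{span}\{v,\ A^kv,\ (A^*)^kv:1\le k\le m\}.$$

A maximizer on $\mathcal K_m(v)$ can be found with $O(m)$ products, by compressing $A$ to this space.

**Proposition 2.1** (Jiang and Li 2015, Bubeck et al. 2016). *Let $G$ be a $p\times d$ matrix of independent real standard Gaussians. Let $\Gamma$ be a standard Gaussian vector in the space of real symmetric $p\times p$ matrices with the Frobenius inner product. The total variation distance between $GG^T$ and $dI+\sqrt{2d}\,\Gamma$ tends to zero as $p^3/d\to0$.*

## 3 Symmetric matrix space

The dissertation assumes that $f(X)=f(X^T)$, and that the matrices whose gradient has several eigenvalues of largest modulus form a null set. This section shows that these assumptions do not suffice.

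Take $\theta=1$, $W_0=0$ and the step size $2/(t+2)$. At epoch $t$, apply (1) with $K_t\ge1$ iterations and a fresh real vector $b$. Then

$$W_T=\sum_{t<T}\frac{2(t+1)}{T(T+1)}\,Q_t. \tag{3}$$

**Theorem 3.1.** *Both objectives below satisfy the two assumptions. Let $f^\star$ denote the minimum over the symmetric unit trace norm ball.*

1. *Let $n=3$ and $f(W)=W_{11}-W_{22}+\frac12\sum_{\max(i,j)=3}W_{ij}^2$. For every schedule $(K_t)$ and every $T\ge1$, we have $\mathbb Ef(W_T)-f^\star=1-2/\pi$.*
2. *Let $n=2$ and $f(W)=\frac12\|W-\operatorname{diag}(p+2,p-3)\|_F^2$, with $p\in(0,1)$ irrational. For every schedule $K_t=O(t)$, we have $\liminf_T\mathbb Ef(W_T)>f^\star$.*

*Proof.* Both objectives are invariant under transposition. Ties lie in the zero set of the discriminant of the characteristic polynomial of $\nabla f(W)^2$. This polynomial in $W$ is clearly nonzero for the second objective. For the first, take $W_{13}=W_{31}=1$ and all other entries zero. The gradient then has eigenvalues $-1$ and $(1\pm\sqrt5)/2$, of distinct moduli. So both tie sets are null.

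*First statement.* When the last row and column of $W$ vanish, the gradient is $\operatorname{diag}(1,-1,0)$. Hence $v=(\cos\varphi,\sin\varphi,0)$ with $\varphi$ uniform, and the iterates stay in this subspace. On it, $f$ is linear and $\mathbb Ef(Q_t)=-\mathbb E|\cos2\varphi|=-2/\pi$, whereas $f^\star=-1$.

*Second statement.* The minimizer is $W^\star=\operatorname{diag}(p,p-1)$, with gradient $\operatorname{diag}(-2,2)$. Every output $Q=\pm vv^T$ satisfies

$$\langle\nabla f(W^\star),Q-W^\star\rangle\ge4\min(v_1^2,v_2^2). \tag{4}$$

The gradient $A$ at $W_t$ has eigenvalues $\lambda_+$ and $-\lambda_-$, with $\lambda_\pm\in[1,4]$. Its trace $\Delta_t$ therefore satisfies $|\Delta_t|/4\le|\ln(\lambda_+/\lambda_-)|\le|\Delta_t|$. Let $s_t=\operatorname{sgn}(v^TAv)$.

Fix $R\ge1$ and call epoch $t$ *tied* if $K_t|\Delta_t|\le R$. Conditionally on the past, two facts hold.

- At a tied epoch, the density of $v$ is at most $e^R$ times the uniform density. The right side of (4) thus has mean at least some $c_R>0$.
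- At any other epoch, $s_t\ne\operatorname{sgn}\Delta_t$ requires a specified ratio of the two eigencoordinates of $b$ to have modulus at most $e^{-R/4}$. This has probability at most $e^{-R/4}$.

Call an epoch *regular* if it is not tied and $s_t=\operatorname{sgn}\Delta_t$. The variable $x_t=(t+1)\Delta_t/2$ obeys

$$x_{t+1}=\frac t{t+1}x_t+1-2p-s_t.$$

Put $I=[-2p,2-2p]$, which contains $x_0$, and $a=2\min(p,1-p)$. A regular epoch maps $I$ into itself. From outside $I$, it decreases $\lceil\operatorname{dist}(x_t,I)/a\rceil$ by at least one. No epoch increases this integer by more than $\lceil2/a\rceil$. So the number of regular epochs with $x_t\notin I$ is at most $\lceil2/a\rceil$ times the number of irregular epochs.

Suppose $K_t\le C(t+1)$, and fix $0<h<\min(a,1/(2C))$. As $p$ is irrational, the points $2pk$, $0\le k<L$, are $h/2$-dense modulo $2$ for some $L$. While $x_t\in I$, each epoch subtracts $2p$ modulo $2$, up to an error $2/(t+1)$.

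Hence any $L$ sufficiently late consecutive epochs spent in $I$ include one where $x_t$ is within $h$ of an even integer. That integer is $0$, because $h<a$. The epoch is tied, because $K_t|\Delta_t|\le2Ch<1$.

Consequently, for all large $T$, at least $4cT$ of the first $T$ epochs are irregular, where $c>0$ does not depend on $R$. Choose $R$ with $e^{-R/4}\le c$. For large $T$, the expected number of tied epochs in $[cT,T)$ is then at least $cT$. Each has weight at least $2c/(T+1)$ in (3). Convexity and (4) give $\mathbb Ef(W_T)-f^\star\ge c^2c_R$. ∎

The second example shows why the null set matters: the minimizer itself belongs to it.

**Remark.** The symmetric case has a simple repair. Take $K$ even and replace $v$ by a maximizer $u$ of $|u^TAu|$ on $\operatorname{span}\{v,Av\}$. Then $|u^TAu|\ge\|Av\|$. For $n\ge8$, Proposition 3.6.1 of Zheng (2017), applied to $A^2$, bounds the expected relative error by $2\ln n/K$. So $K_t=O(t\log n)$ restores the sublinear rate.

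## 4 General square matrices

This section solves (2) with no assumption on $A$. The plan is to find a vector whose forward and adjoint orbits grow quickly, and then to turn that growth into a large Rayleigh quotient.

### 4.1 A growth inequality

For an integer $N\ge2$, define

$$h(\sigma)=2\sum_{k=1}^{N-1}(N-k)\sigma^{2k}.$$

We have $h(1)=N(N-1)$. The function $x\mapsto\ln h(e^x)$ is convex, with derivative $2(N+1)/3$ at zero. Therefore

$$\ln\frac{h(\tau)}{h(\sigma)}\ge\frac{2N}3\ln\frac\tau\sigma\qquad(1\le\sigma\le\tau). \tag{5}$$

**Lemma 4.1.** *Let $v$ be a unit vector, and let $s>0$ satisfy $s\ge w_{\mathcal K_{N-1}(v)}(A)$. Put $\mu_k=s^{-2k}(\|A^kv\|^2+\|(A^*)^kv\|^2)$. For every $\sigma\ge1$,*

$$\sum_{k=1}^{N-1}(N-k)\sigma^{2k}\mu_k\le h(\sigma)+N\sigma^{2N}.$$

The case $N=2$, $\sigma=1$ is the inequality $\|A^*A+AA^*\|\le4w(A)^2$ of Kittaneh (2005). Testing the numerical radius on trigonometric sums of an orbit is a classical device (compare Crabb 1971). What matters here is that the relative slack is only $O(1/N)$ when $\sigma^N$ is bounded.

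*Proof.* Let $B=A/s$. For positive numbers $a_0,\dots,a_{N-1}$, put $u_k=a_kB^kv$ and $u_{-k}=a_k(B^*)^kv$. The vector $y=\sum_{|k|<N}e^{ik\varphi}u_k$ belongs to $\mathcal K_{N-1}(v)$, so $\operatorname{Re}(e^{i\varphi}y^*By)\le\|y\|^2$. Averaging over $\varphi$ gives $\sum_k\operatorname{Re}(u_{k+1}^*Bu_k)\le\sum_k\|u_k\|^2$, that is,

$$\sum_{k=1}^{N-1}a_k(a_{k-1}-a_k)\mu_k\le a_0^2. \tag{6}$$

Let $d_k=(N-k)\sigma^{2k}$. Choose $a_{N-1}=\sigma^{N-1}$ and $a_{k-1}=a_k+d_k/a_k$. The left side of (6) becomes $\sum_kd_k\mu_k$.

Since $x+d_k/x$ increases for $x\ge\sqrt{d_k}$, backward induction gives $a_k\ge(N-k)\sigma^k$. Thus

$$a_{k-1}^2=a_k^2+2d_k+d_k^2/a_k^2\le a_k^2+2d_k+\sigma^{2k}.$$

Summing over $k$ yields $a_0^2\le h(\sigma)+N\sigma^{2N}$. ∎

### 4.2 The algorithm

**Algorithm 1.** Input: $A\in\mathbb C^{n\times n}$ and $\varepsilon,\alpha\in(0,1/2]$.

1. Set $N=\lceil\sqrt{26/\varepsilon}\rceil$. If $N>n$, read $A$ with $n$ products and return a unit maximizer of $|u^*Au|$.
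2. Set $\Lambda=\ln(16nN/\alpha)$, $m=\lceil4N\Lambda\rceil$ and $\ell=\lceil\sqrt N\Lambda\rceil$. Draw independent uniform complex unit vectors $b,b'$.
3. Find a unit vector $u_1\in\mathcal K_m(b)$ attaining $r=w_{\mathcal K_m(b)}(A)$. If $r=0$, return it.
4. By Lanczos iteration, find a unit vector $v$ maximizing $v^*Fv$ on $\operatorname{span}\{b',Fb',\dots,F^\ell b'\}$, where
$$F=\sum_{k=1}^{N-1}(N-k)r^{-2k}\big((A^*)^kA^k+A^k(A^*)^k\big).$$
5. Find a unit vector $u_2$ attaining $w_{\mathcal K_{N-1}(v)}(A)$. Return the better of $u_1$ and $u_2$.

Line 3 finds the scale to precision $1/N$. Line 4 also needs only precision $1/N$, hence about $\sqrt N$ Lanczos steps, each costing $O(N)$ products. Line 5 converts this into precision $1/N^2$.

**Theorem 4.2.** *For every $A\in\mathbb C^{n\times n}$, Algorithm 1 uses $O(\varepsilon^{-3/4}\log(n/\alpha))$ products, and its output satisfies (2) with probability at least $1-\alpha$.*

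*Proof.* The case $N>n$ is immediate, so let $N\le n$. By Horner's rule, one product with $F$ costs $4(N-1)$ products with $A$ or $A^*$. The total is $O(m+\ell N)=O(N^{3/2}\Lambda)$, as claimed. For the accuracy, we may assume that $\rho=\rho(A)>0$.

For a fixed unit vector $x$, we have $|x^*b|^2\ge\alpha/(2n)$ with probability at least $1-\alpha/2$. Apply this to $b$ and a dominant left eigenvector of $A$. Conditionally on $b$, apply it also to $b'$ and a top eigenvector of $F$. Suppose that both events occur.

*The scale.* Use Lemma 4.1 with $m+1$ in place of $N$, with $\sigma=1$, and with $s\downarrow r$. Keeping only the last term gives

$$\rho^m\sqrt{\alpha/(2n)}\le\|A^mb\|\le(m+1)r^m.$$

Since $\ln(m+1)\le\ln(5N\Lambda)\le2\Lambda$, we obtain $r>0$ and $\rho/r\le e^{1/N}$.

*The Lanczos step.* A unit dominant right eigenvector $x$ of $A$ satisfies $\|A^kx\|=\rho^k$ and $\|(A^*)^kx\|\ge|x^*A^kx|=\rho^k$. So the largest eigenvalue $\lambda$ of $F\succeq0$ is at least $h(\rho/r)$.

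Let $\zeta=1/(2N)$ and $\pi(y)=T_\ell(y/((1-\zeta)\lambda))$. Then $|\pi|\le1$ on $[0,(1-\zeta)\lambda]$, and $\pi(\lambda)^2\ge e^{2\ell\sqrt\zeta}/4\ge e^\Lambda/4$. Testing the vector $\pi(F)b'$ gives

$$1-\frac{v^*Fv}\lambda\le\zeta+\frac{2n}{\alpha\,\pi(\lambda)^2}\le\frac1N.$$

*The output.* Let $s=\max\{r,w_{\mathcal K_{N-1}(v)}(A)\}$ be the value attained. If $s\ge\rho$, we are done. Otherwise put $\sigma=s/r$ and $\tau=\rho/r$, so that $1\le\sigma<\tau\le e^{1/N}$. By Lemma 4.1 and $h(\sigma)\ge N^2/2$,

$$(1-1/N)\,h(\tau)\le v^*Fv\le h(\sigma)+e^2N\le(1+15/N)\,h(\sigma).$$

Thus $\ln(h(\tau)/h(\sigma))\le17/N$. By (5), $\ln(\rho/s)\le26/N^2\le\varepsilon$. ∎

The value attained lies between $(1-\varepsilon)\rho(A)$ and $w(A)$. For spectraloid matrices, it therefore estimates the spectral radius to relative error $\varepsilon$.

**Remark.** If $A$ is normal, $O(\varepsilon^{-1/2}\log n)$ products suffice. Lanczos iteration on $A^*A$ gives a unit vector $v$ with $\|Av\|\ge(1-\varepsilon)\rho$. By Jensen's inequality, $\|A^kv\|=\|(A^*)^kv\|\ge\|Av\|^k$. Lemma 4.1 with $\sigma=1$ and (5) then give $w_{\mathcal K_{N-1}(v)}(A)\ge e^{-3/N^2}\|Av\|$. The obstruction in the next section is thus due to nonnormality.

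## 5 Lower bound

This section proves that Algorithm 1 is optimal. It builds the hard matrices, reduces to algorithms that see only inner products, and then bounds how many eigenvalue locations such an algorithm can test.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-8}$. No algorithm using at most $c\,\varepsilon^{-3/4}\ln n$ products can perform either task below with probability at least $2/3$ on every admissible input.*

1. *Given a real $n\times n$ matrix with $\rho(A)=w(A)=\|A\|=1$, find $v\in\mathbb C^n$ satisfying (2).*
2. *Given a real spectraloid $n\times n$ matrix, estimate $\rho(A)$ to relative error $\varepsilon$.*

### 5.1 The hard matrices

Set

$$N=\Big\lfloor\frac1{4\sqrt\varepsilon}\Big\rfloor,\qquad\eta=\frac1{4N^2}\ge4\varepsilon,\qquad q=\Big\lfloor\frac{N^{3/2}\ln n}{1280}\Big\rfloor.$$

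Let $C_a$ be the $N\times N$ cyclic shift with one weighted edge: $C_ae_k=e_{k+1}$ for $k<N$, and $C_ae_N=ae_1$. We first check that

$$w(C_a)\le1-\eta\qquad\text{whenever }|a|\le1-1/N. \tag{7}$$

Take a unit vector $u$ and put $x_k=|u_k|$. Let $S=x_1^2/N+\sum_{k<N}(x_{k+1}-x_k)^2$. Expanding the squares gives $1-|u^*C_au|\ge S/2$. By Cauchy-Schwarz, $x_k^2\le2NS$ for each $k$. Hence $S\ge1/(2N^2)$, which proves (7).

Take the Chebyshev nodes $a_i=(1-1/N)\cos(i\pi/(2q))$, and let

$$B=(1-\eta)\oplus C_{a_0}\oplus\dots\oplus C_{a_{2q}}.$$

This matrix has size $\beta=1+(2q+1)N$. Put $d=\lfloor(n-2)/\beta\rfloor$. For $z\in\mathbb C$, let $R_z$ be the real $2\times2$ matrix of multiplication by $z$ on $\mathbb C=\mathbb R^2$.

Set $z_0=1-\eta$, and let $z_1,\dots,z_N$ be the $N$-th roots of unity. Define

$$X_j=B^{\oplus d}\oplus R_{z_j},\qquad A_j=OX_jO^T,$$

where $O$ is Haar orthogonal. Pad $A_j$ with zeros to size $n$. The padding carries no information and is ignored below.

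By (7), $\rho(A_0)=w(A_0)=1-\eta$. For $j\ge1$, we have $\rho(A_j)=w(A_j)=\|A_j\|=1$. We shall show that $q$ real products cannot distinguish $A_0$ from $A_j$ with $j$ uniform in $\{1,\dots,N\}$.

### 5.2 Reduction to inner products

A *Gram algorithm* for a real matrix $X$ maintains a hidden list of vectors. The list begins with independent standard Gaussian vectors $y_1=g_1,\dots,y_q=g_q$. At step $t\le q$, the algorithm sees all inner products within the list and chooses a real linear combination $x$ of its members. It appends either $y_{q+t}=Xx$ or $y_{q+t}=X^Tx$. At the end, it sees the full Gram matrix. It may use private randomness.

**Lemma 5.2.** *Consider an algorithm making $q$ real products with $OXO^T$, in dimension greater than $2q$. There is a Gram algorithm, not depending on $X$, that generates a transcript with the same law.*

*Proof.* Sample $O$ lazily. Suppose that it has been fixed on a subspace $H$ of the span of the list. Conditionally, it maps $H^\perp$ onto $(OH)^\perp$ by a uniformly random isometry.

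Let $x$ be the $t$-th query. If $x\notin OH$, the preimage of its normalized residual is uniform on the unit sphere of $H^\perp$. Realize this preimage as the normalized projection of $g_t$ onto $H^\perp$. This is valid because the simulation has not yet used $g_t$. Enlarge $H$ accordingly.

Now $O^Tx$ is a known combination of the list. Append its image $y$ under $X$ or $X^T$. If $y\notin H$, draw the image of its normalized residual uniformly from the unit sphere of $(OH)^\perp$, using private randomness, and enlarge $H$ again. Answer $Oy$. All coefficients in this procedure can be computed from inner products. ∎

Fix the choices of a Gram algorithm. Replaying them with any real square matrix $Y$ in place of $X$ defines a linear map $P(Y)$ from $(g_1,\dots,g_q)$ to $(y_1,\dots,y_{2q})$. For a real symmetric $2q\times2q$ matrix $E$, put

$$\Phi_E(Y)=P(Y)^T(E\otimes I)P(Y).$$

Let $\gamma\in\mathbb C^q$ collect the coordinates of $g_1,\dots,g_q$ in the last block $\mathbb R^2=\mathbb C$. Define

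$$f_E(Y)=(\gamma\otimes I)^*\,\Phi_E(Y)\,(\gamma\otimes I).$$

This is a noncommutative polynomial in $Y$ and $Y^T$. Substituting $z$ and $\bar z$ for them gives a real number $f_E(z)$. When $X=X_j$, summing over the diagonal blocks gives

$$\sum_{i,k}E_{ik}\,y_i^Ty_k=\langle\Phi_E(B),GG^T\rangle+f_E(z_j). \tag{8}$$

Here $G$ is a standard Gaussian matrix of size $q\beta\times d$, independent of $\gamma$. Each of its columns holds the coordinates of $g_1,\dots,g_q$ in one copy of $B$.

### 5.3 Few roots of unity can be amplified

All $N$ roots of unity are eigenvalues of the single matrix $C_1$. That matrix differs from the cyclic blocks of $B$ in only one entry, so the roots must share a common budget.

Let $\mathcal L=\{\Phi_E(B):E=E^T\}$, with the Frobenius norm. Its dimension is at most $4q^2$.

**Lemma 5.3.** *Fix $\gamma\ne0$ and any choices of the Gram algorithm. For $0\le j\le N$, the rule $\Phi_E(B)\mapsto f_E(z_j)$ defines a linear functional $\phi_j$ on $\mathcal L$. Moreover, $\|\phi_0\|\le\|\gamma\|^2$ and*

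$$\sum_{j=1}^N\ln_+\frac{\|\phi_j\|}{8q\|\gamma\|^2}\le\frac{16q}{\sqrt N}.$$

*Proof.* For each diagonal block $Y$ of $B$, the matrix $\Phi_E(Y)$ is a principal submatrix of $\Phi_E(B)$. Hence $\|f_E(Y)\|\le\|\gamma\|^2\|\Phi_E(B)\|_F$. The scalar block gives the claims about $\phi_0$.

Fix $E$ and a positive number $M\ge\|\gamma\|^2\|\Phi_E(B)\|_F$. Let $J=\{j\ge1:|f_E(z_j)|>M\}$. Let the columns of $U$ be orthonormal eigenvectors of $C_1$ for the eigenvalues $z_j$, $j\in J$. Consider the polynomial

$$D(a)=\det\big(U^*f_E(C_a)U\big).$$

Since $C_1$ is unitary, $D(1)=\prod_{j\in J}f_E(z_j)$. At the nodes, $|D(a_i)|\le M^{|J|}$.

The key point is that $\deg D\le2q$, whatever the size of $J$. To see it, give each of the $q$ multiplications in $P(C_a)$ its own variable in place of $a$. Do the same, with $q$ further variables, in $P(C_a)^T$.

Each variable enters once, through $e_1e_N^T$ or its transpose, and all later operations are linear. With the other variables fixed, the matrix inside the determinant is therefore affine in that variable, with a coefficient of rank at most one. So the determinant is affine in each of the $2q$ variables. Setting them all equal to $a$ proves the degree bound.

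At the point $1$, the Lagrange basis polynomials of the nodes $a_i$ have alternating signs. Their absolute values thus sum to $T_{2q}(N/(N-1))$. Since $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, this is at most $e^{4q/\sqrt N}$. Interpolation gives $|D(1)|\le M^{|J|}e^{4q/\sqrt N}$, or equivalently

$$\sum_{j=1}^N\ln_+\frac{|f_E(z_j)|}M\le\frac{4q}{\sqrt N}. \tag{9}$$

If $\Phi_E(B)=0$, letting $M\downarrow0$ shows that every $f_E(z_j)$ vanishes. So each $\phi_j$ is well defined.

Finally, let $Z$ be standard Gaussian in $\mathcal L$. For each $j$,

$$\Pr\big(|\phi_j(Z)|\ge\|\phi_j\|\big)>5/16,\qquad\Pr\big(\|Z\|_F>8q\big)\le1/16.$$

Hence $|\phi_j(Z)|/\|Z\|_F\ge\|\phi_j\|/(8q)$ with probability at least $1/4$. Apply (9) to $Z$ with $M=\|\gamma\|^2\|Z\|_F$ and take expectations. ∎

### 5.4 Indistinguishability

The functionals $\phi_j$ depend on the algorithm's adaptive choices. The next lemma handles this dependence.

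**Lemma 5.4.** *Let $\Gamma$ be a standard Gaussian vector. Consider two experiments with a fixed finite number of steps. Step $i$ returns $\langle h_i,\Gamma\rangle+b_i$ in the first, and $\langle h_i,\Gamma\rangle+b_i+\delta_i$ in the second. Here $h_i,b_i,\delta_i$ are functions of the earlier answers, the same functions in both experiments.*

*Call a history tame if some vector $u$ with $\|u\|\le\kappa$ satisfies $\delta_i=\langle h_i,u\rangle$ at all its steps. The total variation distance between the experiments is at most $\kappa/2$ plus the probability that the first has a history that is not tame.*

*Proof.* Stop each experiment just before the first step that would make its history not tame. Before stopping, a vector $h_i$ in the span of its predecessors has an answer determined by the earlier answers, through the same formula in both experiments.

Any other step is equivalent to measuring along the next Gram-Schmidt unit vector $e_i$. The conditional laws of this measurement are $\mathcal N(0,1)$ and $\mathcal N(\langle e_i,u\rangle,1)$. The shift is determined by the history and does not depend on the choice of $u$.

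By Bessel's inequality, the squared shifts sum to at most $\kappa^2$ along every stopped history. The chain rule bounds the relative entropy of the stopped experiments by $\kappa^2/2$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-\kappa/2$. If they agree and the first was not stopped, the complete histories agree. ∎

*Proof of Theorem 5.1.* Below, $o(1)$ tends to zero as $\varepsilon\to0$, uniformly over $n\ge\varepsilon^{-8}$. Since $N\le n^{1/16}$,

$$q\le n^{3/32+o(1)},\qquad q\beta\le n^{1/4+o(1)},\qquad d\ge n^{27/32-o(1)}.$$

In particular, $(q\beta)^3/d=o(1)$ and $q^2d^{-1/4}=o(1)$. Also $\ln d\ge\frac12\ln n$ for small $\varepsilon$.

By Lemma 5.2, it suffices to compare the views of a Gram algorithm on $X_0$ and $X_j$. In (8), replace $GG^T$ by $dI+\sqrt{2d}\,\Gamma$. Extend the algorithm's rules in any fixed measurable way to answers that are not Gram matrices. By Proposition 2.1, the replacement changes each law by $o(1)$ in total variation.

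Condition on $\gamma$ and on the private randomness, and reveal the inner products one at a time. This is the setting of Lemma 5.4, with

$$h_i=\sqrt{2d}\,\Phi_E(B),\qquad b_i=d\operatorname{tr}\Phi_E(B)+f_E(z_0),\qquad\delta_i=(\phi_j-\phi_0)(\Phi_E(B)),$$

where $E$ selects the inner product being revealed. Take $\kappa=9q\|\gamma\|^2d^{-1/4}$. A complete history is tame for $j$ whenever $\|\phi_j\|\le8q\|\gamma\|^2d^{1/4}$. Indeed, we can take for $u$ the vector representing $(\phi_j-\phi_0)/\sqrt{2d}$.

By Lemma 5.3, for every history, the fraction of indices $j\ge1$ violating this condition is at most

$$\frac{64q}{N^{3/2}\ln d}\le\frac1{10}.$$

The law of the history under $X_0$ does not depend on $j$. Average the bound of Lemma 5.4 over $j$, and then over $\gamma$ and the private randomness. Since $\mathbb E\|\gamma\|^2=2q$, the transcripts under $A_0$ and under a uniformly chosen $A_j$ are at total variation distance at most

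$$\frac1{10}+9q^2d^{-1/4}+o(1)\le\frac18, \tag{10}$$

provided that $\varepsilon_0$ is small enough.

A complex product with a real matrix costs two real products. Given an algorithm for the first task, spend one further complex product to test whether its output satisfies $|v^*Av|>1-\eta$. This never happens under $A_0$. Under each $A_j$ with $j\ge1$, it happens with probability at least $2/3$.

An algorithm for the second task separates the two cases with advantage at least $1/3$, because $(1+\varepsilon)(1-\eta)<1-\varepsilon$. For $c$ small enough, either test uses at most $q$ real products, which contradicts (10). ∎

## 6 Nondeterministic convergence rates

This section returns to Frank-Wolfe on the set $\mathcal D$ of Section 1. Let $f$ be convex and differentiable, with $\|\nabla f\|\le L$ on $\mathcal D$. Let $C_f>0$ bound its global curvature, so that

$$f(W+s(Q-W))\le f(W)+s\langle Q-W,\nabla f(W)\rangle+s^2C_f/2$$

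for $W,Q\in\mathcal D$ and $s\in[0,1]$. Fix $\delta>0$ and put

$$\varepsilon_t=\min\Big\{1,\ \frac{\delta C_f}{\theta L(t+2)}\Big\},\qquad\Delta=\sup_{W\in\mathcal D}\big[w(\nabla f(W))-\rho(\nabla f(W))\big].$$

Thus $\Delta=0$ when all gradients are spectraloid.

**Corollary 6.1.**

1. *At epoch $t$, run Algorithm 1 with $\varepsilon=\alpha=\varepsilon_t/2$, form $Q_t$ from its output as in (1), and take the step $2/(t+2)$. The epoch costs $O(\varepsilon_t^{-3/4}\log n)$ products, and for all $t\ge1$,*
$$\mathbb Ef(W_t)-\min_{\mathcal D}f\le\frac{2C_f(1+\delta)}{t+2}+\theta\Delta.$$
2. *Suppose that $\varepsilon_t\le\varepsilon_0/3$ and $n\ge\varepsilon_t^{-8}$. Any subproblem solver with expected error at most $\theta L\varepsilon_t$ on all spectraloid matrices of norm at most $L$ needs $\Omega(\varepsilon_t^{-3/4}\log n)$ products in the worst case.*

*Proof.* The cost follows from Theorem 4.2, since $\log(1/\varepsilon_t)=O(\log n)$ unless the algorithm stops at Line 1. The conditional expected error of the subproblem is at most $\theta\Delta+\theta L\varepsilon_t$.

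We follow the recursion of Jaggi (2013) and Zheng (2017). With $s_t=2/(t+2)$, the quantity $e_t=\mathbb Ef(W_t)-\min_{\mathcal D}f-\theta\Delta$ satisfies

$$e_{t+1}\le(1-s_t)e_t+s_t^2C_f(1+\delta)/2.$$

As $s_0=1$, induction gives the first statement.

For the second, apply the solver to $LA$, where $\rho(A)=w(A)=\|A\|=1$. Write its output as a convex combination of atoms $\theta e^{i\varphi}vv^*$, and sample one atom according to the weights. Then $\mathbb E(1-|v^*Av|)\le\varepsilon_t$. By Markov's inequality, (2) holds with accuracy $3\varepsilon_t$ and probability at least $2/3$. Theorem 5.1 now applies. ∎

For spectraloid gradients in high dimension, the precision that the dissertation prescribes at epoch $t$ therefore costs $\Theta(t^{3/4}\log n)$ products, with the other parameters fixed.

## 7 Conclusion

The dissertation's use of eigenvalue iterations extends beyond the cases it proves, within limits. Its symmetric algorithm can fail, but a two-dimensional correction repairs it. For nonnormal gradients, the spectral radius can be reached with $O(\varepsilon^{-3/4}\log n)$ products, and no algorithm improves this order when $\varepsilon$ is small and $n\ge\varepsilon^{-8}$.

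Three restrictions should be kept in mind. The dimension requirement has not been optimized. When $w(A)>\rho(A)$, Algorithm 1 is only guaranteed to reach the spectral radius, which accounts for the term $\theta\Delta$. Finally, the lower bound concerns a single subproblem and does not exclude savings from sharing work across epochs.
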